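\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\ee}{{\bf e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{\bf The Price of Decentralization in Linear-Quadratic Team Games with Noiseless Feedback Information Structures and Small State Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear-quadratic team games of Charalambous and Ahmed in which each decision maker observes the state of its own subsystem without error. We ask how fast the optimal decentralized cost approaches the centralized cost as the amplitude $\eps$ of the state noise tends to zero. For any number of subsystems with constant dynamics and analytic weights, and over all nonlinear strategies, we determine the difference up to constant factors from finitely many rank conditions. For constant weights and all but a discrete set of horizons, it is zero or has one of the orders $\eps^2\log(1/\eps),\ \eps^{2/3},\ \eps^{2/5},\ldots,1$. We find the leading constant for a class of locally actuated pairs. We also give an example in which affine strategies lose at least order $\eps$, although $\eps^2\log(1/\eps)$ is attainable.
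\end{abstract}

\section{Introduction}

Charalambous and Ahmed \cite{CA1,CA2} study teams of decision makers (DMs) who control coupled It\^o equations using different noiseless information. For linear dynamics and a quadratic pay-off, \cite[Theorem 3]{CA2} gives the optimal strategies when each DM observes the Brownian motion of its subsystem. The feedback case, in which each DM observes the state of its subsystem, is left open in \cite[Remark 4]{CA2}. Observation (O2) of that paper regards the plant as a channel between the DMs and asks how much information passes through it.

This suggests a question about cost. The initial state of a subsystem is private to its DM. Under feedback information it can leak to the other DMs through the dynamics, or be signaled on purpose, and the state noise limits both. If that noise has a small amplitude $\eps$, how much does decentralization cost?

Without noise, it is classical that controllers can pass their observations through the plant \cite{KHY,AM}. Miller and Davison \cite{MD} used this to come arbitrarily close to the centralized quadratic cost in strongly connected deterministic plants. Conditions under which the centralized regulator is already decentralized are given in \cite{MCJ}. With noise the information structure is nonclassical, and affine strategies can be far from optimal \cite{Wit,MS}. The closest quantitative results known to us determine the optimal cost within a constant factor for Witsenhausen's problem \cite{GPS} and for a scalar discrete-time plant with two controllers \cite{PS}. Signaling schemes for a leader and a follower with a vector state are constructed in \cite{CG}.

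We obtain matching upper and lower bounds for any number of DMs, any dimensions and any interconnection. The bounds concern the excess over the centralized cost, which an approximation of the total cost within a constant factor does not resolve. Unlike those of \cite{GPS,PS}, our constants depend on the plant. The conclusions are the following.

\begin{enumerate}
\item The order of the excess cost is determined by finitely many integers, called information lags. They are computed from the plant matrices and the centralized gain (Theorem~\ref{main}).
\item In a strongly connected network with full local actuation, the order is $\eps^{2/3}$ as soon as some DM needs the state of a non-neighbor. The exponent does not depend on the size or the diameter of the network (Corollary~\ref{net}).
\item For two locally actuated subsystems with invertible couplings and separate control weights, the excess cost is $(\Gamma+o(1))\eps^2\log(1/\eps)$ with an explicit $\Gamma$ (Theorem~\ref{const}).
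\item Affine strategies can have the wrong exponent, and the feedback laws suggested in \cite[Remark 4]{CA2} can have a loss that does not vanish (Theorem~\ref{aff} and Remark~\ref{conj}).
\end{enumerate}

Several of the tools are borrowed. The lower bound compares a rate-distortion bound with the information that a given energy can carry, as in \cite{GPS,PS}. One of the two codes adapts Sahai's sequential orthogonal code \cite{Sah}. Fractional powers governed by relative degrees are familiar from cheap control \cite{SS}.

Section~\ref{form} formulates the problem and states the main theorem. Section~\ref{low} proves the lower bounds, and Section~\ref{up} constructs strategies that attain them. Section~\ref{cls} treats particular classes of games.

\section{Team Games and the Price of Decentralization}\label{form}

\subsection{Distributed Linear-Quadratic Decision Systems}

\head{Dynamics and Pay-off.} The state $x=(x^1,\ldots,x^N)\in{\mathbb R}^n$ and the decisions $u=(u^1,\ldots,u^N)$ satisfy
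\begin{align}
dx(t)&=\big(Ax(t)+Bu_t\big)dt+\eps G\,dW(t),\qquad x(0)=x_0,\qquad Bu=\sum_{j=1}^N B^{(j)}u^j,\\
J(u)&=\frac12\E\Big\{\int_0^T\big(\la x,H(t)x\ra+\la u,R(t)u\ra\big)dt+\la x(T),Mx(T)\ra\Big\}.
\end{align}
Here $W=(W^1,\ldots,W^N)$ is a standard Brownian motion. We write $x^i=\Pi_ix$, and denote the blocks of $A$ and $B$ by $A_{ij}$ and $B_{ij}=\Pi_iB^{(j)}$. For a set $S$ of DMs, symbols such as $x^S$, $\Pi_S$ and $B^{(S)}$ collect the corresponding blocks. An asterisk denotes transposition.

\begin{assumptions}\label{as}
The data below do not depend on $\eps$.
\begin{description}
\item[(A1)] $A,B,G$ are constant, and $G={\rm diag}\{G_1,\ldots,G_N\}$ is invertible.
\item[(A2)] $x_0$ is Gaussian with covariance $P_0>0$ and is independent of $W$.
\item[(A3)] $H(\cdot)\ge0$ and $R(\cdot)>0$ are real analytic on $[0,T]$, and $M\ge0$.
\end{description}
\end{assumptions}

\head{Admissible Strategies.} All filtrations are completed and right continuous. A process $u$ is admissible if it is square integrable and progressively measurable for the filtration of $(x_0,W)$, and each $u^i$ is progressively measurable for the filtration of the resulting $x^i$. This is the feedback information structure of \cite{CA2} with $z^i=x^i$.

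\head{Centralized Strategies.} Let $K$ solve
\begin{equation}\label{ric}
\dot K+A^*K+KA-KBR^{-1}B^*K+H=0,\qquad K(T)=M,
\end{equation}
and put $L=R^{-1}B^*K$, with block rows $L^i$ and blocks $L_{ij}$. If $J_c$ is the optimal centralized cost, completion of squares gives
\begin{equation}\label{sq}
J(u)=J_c+\frac12\E\int_0^T\la v_t,R(t)v_t\ra dt,\qquad v=u+Lx.
\end{equation}

\begin{problem}[Price of decentralization]
Find the order, as $\eps\to0$, of $\Delta(\eps)=\inf J(u)-J_c$, where the infimum is over all admissible $u$.
\end{problem}

Throughout, Assumptions~\ref{as} hold and $\eps$ is sufficiently small. Positive constants $c,C$ may change from line to line and depend on the data, but not on $\eps$ or $u$. We write $f\asymp g$ when $cg\le f\le Cg$.

Let $\dot\Psi=(A-BL)\Psi$ with $\Psi(0)=I$, and let $U=-L\Psi$, with block rows $U^i$. These functions are analytic on $[0,T]$, and $U(t)x_0$ is the centralized decision in the absence of noise. Define
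\[
\tilde u_t=u_t-U(t)x_0,\qquad \tilde x(t)=x(t)-\Psi(t)x_0,\qquad \cE=\E\int_0^T|\tilde u_t|^2dt .
\]

\begin{lemma}\label{red}
Every admissible $u$ satisfies $J(u)-J_c\le C(\cE+\eps^2)$ and $\cE\le C(J(u)-J_c+\eps^2)$.
\end{lemma}

\begin{proof}
We have $v=\tilde u+L\tilde x$, $\tilde x(0)=0$ and
\begin{equation}\label{xt}
d\tilde x=(A\tilde x+B\tilde u)dt+\eps G\,dW=\big((A-BL)\tilde x+Bv\big)dt+\eps G\,dW .
\end{equation}
Variation of constants bounds $\sup_t\E|\tilde x(t)|^2$ both by $C(\cE+\eps^2)$ and by $C(\E\int_0^T|v|^2dt+\eps^2)$. Now use (\ref{sq}).
\end{proof}

\subsection{Information Lags and the Main Theorem}

Let $X_p=\Psi^{(p)}(0)$ and $U_p=U^{(p)}(0)$ be the derivatives at zero. Then
\begin{equation}\label{rec}
X_0=I,\qquad X_{p+1}=AX_p+BU_p .
\end{equation}

\begin{definition}[Links]
For $j\ne i$, the order of the link from $j$ to $i$ is
\[
k_{ij}=\min\{k\ge0:\ \Pi_iA^kB^{(j)}\ne0\},\qquad \min\emptyset=\infty .
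\]
For an integer $\ell\ge-1$, the set $S_i(\ell)$ consists of $i$ and of all DMs from which $i$ can be reached by a chain of links of order at most $\ell$.
\end{definition}

Thus $S_i(-1)=\{i\}$, and
\begin{equation}\label{closed}
\Pi_SA^kB^{(S^c)}=0\qquad\mbox{for } S=S_i(\ell),\quad 0\le k\le\ell .
\end{equation}

\begin{definition}[Information lags]
For $m\ge0$ and $\ell\ge-1$, put $S=S_i(\ell)$ and let $\cN_i(m,\ell)$ be the space of all $\xi\in{\mathbb R}^n$ such that
\begin{equation}\label{N}
\Pi_SX_p\xi=0,\quad U^S_p\xi=0\quad(0\le p<m),\qquad \Pi_SA^qX_m\xi=0\quad(0\le q\le\ell+1).
\end{equation}
The lag $\ell_m$ is the least $\ell\ge-1$ such that $\cN_i(m,\ell)\subset\ker U^i_m$ for every $i$. If there is no such $\ell$, then $\ell_m=\infty$.
\end{definition}

DM $i$ needs the $m$th derivative $U^i_mx_0$ of its ideal decision. The lag counts the integrations that this information must pass through, whether it leaks or is signaled. For $m=0$, the condition says that the rows of $L^i(0)$ are combinations of the rows of $\Pi_S,\Pi_SA,\ldots,\Pi_SA^{\ell+1}$.

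The spaces $\cN_i(m,\ell)$ decrease with $\ell$. By the Cayley--Hamilton theorem they are constant for $\ell\ge n-1$. Choose $\bar m$ so that $\bigcap_{p\le\bar m}\ker U^i_p=\bigcap_{p\ge0}\ker U^i_p$ for all $i$. Then $\ell_m=-1$ for $m>\bar m$, so only finitely many rank conditions are involved. Put $\bar\ell=\max_m\ell_m$.

\begin{theorem}[Order of the price of decentralization]\label{main}
Under Assumptions~\ref{as} the following hold as $\eps\to0$.
\begin{description}
\item[(1)] If $\bar\ell=\infty$, then $\Delta(\eps)\asymp1$.
\item[(2)] If $1\le\bar\ell<\infty$, then $\Delta(\eps)\asymp\eps^\gamma$, where
\[
\gamma=\min_{m:\ \ell_m\ge1}\ \frac{2(2m+1)}{2m+1+2\ell_m}.
\]
\item[(3)] If $\bar\ell=0$, then $\Delta(\eps)\asymp\eps^2\log(1/\eps)$.
\item[(4)] If $\bar\ell=-1$, then $\Delta(\eps)=0$ when $L(t)$ is block diagonal for all $t$, and $\Delta(\eps)\asymp\eps^2$ otherwise.
\end{description}
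\end{theorem}

If $L$ is block diagonal, the centralized law is admissible and $\Delta=0$. The next two sections prove the remaining statements. For $0\le\ell_m<\infty$ they use the critical time
\begin{equation}\label{tau}
\tau_m=\eps^{2/(2m+1+2\ell_m)} .
\end{equation}

\section{Limits on Signaling: Lower Bounds}\label{low}

We first recall some known facts.

\begin{lemma}[Entropy and information]\label{ent}
Let $Y(t)=\int_0^tb_sds+W'(t)$, where $W'$ is a Brownian motion for some filtration, $b$ is progressively measurable, and $\E\int_0^T|b|^2ds<\infty$. Let $V$ and $\theta$ be measurable at time zero.
\begin{description}
\item[(1)] The relative entropy of the law of $(V,Y_{[0,t]})$, with respect to the product of the law of $V$ and Wiener measure, is $\frac12\E\int_0^t|\E(b_s|V,Y_{[0,s]})|^2ds$.
\item[(2)] The conditional mutual information $I(t)=I(\theta;Y_{[0,t]}|V)$ is at most $\frac12\E\int_0^t|b_s-b'_s|^2ds$ for every $b'$ progressively measurable for the filtration of $(V,Y)$.
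\item[(3)] If $\theta$ is scalar, Gaussian and independent of $V$, every estimate of $\theta$ from $(V,Y_{[0,t]})$ has mean square error at least ${\rm Var}(\theta)e^{-2I(t)}$.
\end{description}
\end{lemma}

Part (1) is the innovations form of Girsanov's formula \cite[Ch.~7]{LS}. Subtracting (1) for $V$ from (1) for $(V,\theta)$ gives the formula of Kadota, Zakai and Ziv \cite{KZZ},
\[
I(t)=\frac12\E\int_0^t\big|\E(b_s|V,\theta,Y_{[0,s]})-\E(b_s|V,Y_{[0,s]})\big|^2ds .
\]
The difference in the integrand is an orthogonal projection of $b_s-b'_s$, which gives (2). Part (3) is the Gaussian rate-distortion bound \cite{CT}.

\begin{lemma}[Information versus cost]\label{cut}
If $0\le\ell_m<\infty$, there is $t_1>0$ such that every admissible $u$ satisfies
\begin{equation}\label{key}
\cE\ge c\,t^{2m+1}\exp\big(-C\,t^{2\ell_m}\cE/\eps^2\big),\qquad 0<t\le t_1 .
\end{equation}
If $\ell_m=\infty$, every admissible $u$ satisfies $\cE\ge c$.
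\end{lemma}

\begin{proof}
Let $\ell=\ell_m$ if this is finite, and $\ell=n$ otherwise. There are $i$ and $\xi\in\cN_i(m,\ell-1)$ with $U^i_m\xi\ne0$. Put $S=S_i(\ell-1)$ and
\[
\theta=\frac{\la\xi,P_0^{-1}(x_0-\E x_0)\ra}{\la\xi,P_0^{-1}\xi\ra},\qquad V=x_0-\theta\xi .
\]
Then $\theta$ is a nondegenerate Gaussian variable independent of $V$. By (\ref{N}), $\Pi_S\xi=0$, so $x^S(0)=\Pi_SV$.

Let ${\cal H}_t$ be the filtration of $(V,x^S)$, and put $\hat\theta_t=\E(\theta|{\cal H}_t)$ and $D(t)=\E(\theta-\hat\theta_t)^2$. The process $u^S$ is ${\cal H}_t$-adapted. Since $U^i(t)\xi$ vanishes to order exactly $m$ at zero, there is $t_1>0$ such that
\begin{equation}\label{need}
\E|\tilde u^i_t|^2\ge|U^i(t)\xi|^2D(t)\ge c\,t^{2m}D(t),\qquad t\le t_1 .
\end{equation}

Next we bound what $S$ can learn about $\theta$. Define $\chi$ and $w$ by
\begin{align*}
\dot\chi&=A\chi+B^{(S)}u^S+B^{(S^c)}U^{S^c}V, & \chi(0)&=V,\\
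\dot w&=Aw+B^{(S^c)}U^{S^c}\xi, & w(0)&=\xi,
\end{align*}
and let $Z(t)=\int_0^te^{A(t-s)}G\,dW(s)$. By linearity,
\[
x(t)=\chi(t)+\theta w(t)+\int_0^te^{A(t-s)}B^{(S^c)}\tilde u^{S^c}_sds+\eps Z(t).
\]
The drift of $x^S$ is therefore $\Pi_S\dot\chi+\theta\,\Pi_S\dot w+h+\eps\Pi_SAZ$, where
\[
h_t=\Pi_SB^{(S^c)}\tilde u^{S^c}_t+\int_0^t\Pi_SAe^{A(t-s)}B^{(S^c)}\tilde u^{S^c}_sds .
\]
Apply Lemma~\ref{ent}(2) to $Y=(\eps G_S)^{-1}(x^S-x^S(0))$, with $b'=(\eps G_S)^{-1}\Pi_S(\dot\chi+\hat\theta\dot w)$. This gives
\begin{equation}\label{I}
2\eps^2I(t)\le\E\int_0^t\Big|G_S^{-1}\big((\theta-\hat\theta_s)\Pi_S\dot w+h+\eps\Pi_SAZ\big)\Big|^2ds .
\end{equation}

Since $U^S_p\xi=0$ for $p<m$, (\ref{rec}) gives $w^{(p)}(0)=X_p\xi$ for $p\le m$. By (\ref{closed}), $\Pi_SA^kB^{(S^c)}=0$ for $k<\ell$. Hence $\Pi_Sw^{(m+q)}(0)=\Pi_SA^qX_m\xi=0$ for $0\le q\le\ell$. All derivatives of $\Pi_Sw$ of order at most $m+\ell$ thus vanish at zero, and $|\Pi_S\dot w(s)|\le Cs^{m+\ell}$.

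Also $\E\int_0^t|h|^2ds\le Ct^{2\ell}\cE$. This is clear for $\ell=0$. For $\ell\ge1$ the first term of $h$ vanishes and the kernel of the second is $O((t-s)^{\ell-1})$, so Young's inequality applies. Inserting these bounds and (\ref{need}) into (\ref{I}) yields
\begin{equation}\label{info}
I(t)\le C\big(1+t^{2\ell}\cE/\eps^2\big),\qquad t\le t_1 .
\end{equation}
By Lemma~\ref{ent}(3), $D(s)\ge{\rm Var}(\theta)e^{-2I(t)}$ for $s<t$. Integrating (\ref{need}) over $[0,t]$ proves (\ref{key}).

If $\ell_m=\infty$, the Cayley--Hamilton theorem and analyticity give $h=0$ and $\Pi_Sw=0$. Then $I(t_1)\le C$, and (\ref{need}) gives $\cE\ge c$.
\end{proof}

Suppose $1\le\ell_m<\infty$ and take $t=\tau_m$ in (\ref{key}). The ratio $y=\cE/\tau_m^{2m+1}$ satisfies $ye^{Cy}\ge c$, so $\cE\ge c\tau_m^{2m+1}$. Suppose instead $\ell_m=0$ and take $t=t_1$. Then $y=\cE/\eps^2$ satisfies $ye^{Cy}\ge c\eps^{-2}$, so $\cE\ge c\eps^2\log(1/\eps)$. With Lemma~\ref{red}, this proves the lower bounds in parts (1)--(3) of Theorem~\ref{main}.

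\begin{remark}
Inequality (\ref{info}) gives a quantitative answer to question (O2) of \cite{CA2}. Beyond a bounded number, each nat about $\theta$ that reaches $S$ by time $t$ costs at least $c\eps^2t^{-2\ell}$.
\end{remark}

The lower bound in part (4) comes from the noise rather than from the initial state.

\begin{lemma}
If $L(t)$ is not block diagonal for some $t$, then $\Delta(\eps)\ge c\eps^2$.
\end{lemma}

\begin{proof}
Choose $i$ and a unit vector $g$ in $L^2(0,T)$, with values in the action space of DM $i$, such that $\la g,L^iGW\ra_{L^2}$ is not almost surely a function of $W^i$. Let $P_c$ be the law of the state under the centralized strategy. Under $P_c$ we have $x=\Psi x_0+\eps Z_c$, where $Z_c$ is Gaussian and independent of $x_0$. The law of $Z_c$ does not depend on $\eps$ and is equivalent to that of $GW$. Given $x_0$ and the path of $x^i$, the variable $\la g,L^ix\ra_{L^2}$ is therefore Gaussian with variance $\eps^2\sigma^2$, for a constant $\sigma>0$.

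Let $u$ be admissible, let $P$ be the law of its state, and put $y=\eps^{-2}\E\int_0^T|v|^2dt$. Write $u^i=\pi(x^i)$ with $\pi$ a measurable map into $L^2(0,T)$. The event
\[
F=\big\{|\la g,\pi(x^i)+L^ix\ra_{L^2}|\ge\eps\sigma/2\big\}
\]
has $P_c(F)\ge1/2$, while Markov's inequality gives $P(F)\le Cy$.

The state is a fixed function of $x_0$ and $W+\eps^{-1}\int G^{-1}Bv\,ds$. By Lemma~\ref{ent}(1), the relative entropy of $P$ with respect to $P_c$ is at most $Cy$. Pinsker's inequality gives $1/2\le Cy+C\sqrt y$, so $y\ge c$.
\end{proof}

\section{Decentralized Strategies of Optimal Order}\label{up}

The strategy $u=0$ shows that $\Delta\le C$, so assume $\bar\ell<\infty$. The DMs will refine estimates of $U_0x_0,\ldots,U_{\bar m}x_0$ on time intervals of doubling length. The difficulty is that their provisional decisions disturb one another's measurements and messages. Lemma~\ref{alg} shows that an error in the $p$th estimate enters only the later estimates, and Lemma~\ref{chan} removes the disturbance from the messages.

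\subsection{Provisional Decisions and Reports}

There are analytic block diagonal matrices $F_0,\ldots,F_{\bar m}$ such that
\[
U(t)=\sum_{p\le\bar m}F_p(t)U_p,\qquad F_p(t)=\frac{t^p}{p!}I+O(t^{\bar m+1}).
\]
Indeed, the Taylor remainder of $U^i$ after order $\bar m$ vanishes on $\bigcap_{p\le\bar m}\ker U^i_p$ by analyticity, so it factors through $(U^i_p)_{p\le\bar m}$.

For $a=(a_0,\ldots,a_{\bar m})$ put $\omega_a(t)=\sum_pF_p(t)a_p$. The block $\omega^i_a$ depends only on the blocks $a^i_p$. Moreover,
\begin{equation}\label{om}
\omega_a^{(p)}(0)=a_p\quad(p\le\bar m),\qquad |\omega_a(t)-U(t)\xi|\le C\sum_{p\le\bar m}t^p|a_p-U_p\xi| .
\end{equation}
Let $\phi_{\zeta,a}$ solve $\dot\phi=A\phi+B\omega_a$ with $\phi(0)=\zeta$. The components of all these trajectories span a finite dimensional space $\cY$ of analytic functions. Comparison with (\ref{rec}) gives
\begin{equation}\label{jet}
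|\phi_{\zeta,a}^{(p)}(0)-X_p\xi|\le C\Big(|\zeta-\xi|+\sum_{q<p}|a_q-U_q\xi|\Big),\qquad p\le\bar m+1 .
\end{equation}
For $m\le\bar m$, the level $m$ \emph{report} of DM $j$ is the vector
\[
y^j_m(\zeta,a)=\Big(\big(\Pi_j\phi^{(p)}_{\zeta,a}(0)\big)_{0\le p\le m+\ell_m+1},\ \big((\omega_a^j)^{(p)}(0)\big)_{0\le p\le m+\ell_m}\Big).
\]

\begin{lemma}[Triangular reconstruction]\label{alg}
There are constant matrices $\Lambda^{ij}_m$ such that, for all $\zeta,a,\xi$,
\[
\Big|\sum_{j\in S_i(\ell_m)}\Lambda^{ij}_m\,y^j_m(\zeta,a)-U^i_m\xi\Big|\le C\Big(|\zeta-\xi|+\sum_{p<m}|a_p-U_p\xi|\Big).
\]
\end{lemma}

\begin{proof}
Put $S=S_i(\ell_m)$ and $\phi=\phi_{\zeta,a}$. By the definition of $\ell_m$, the vector $U^i_m\xi$ is a linear function of the left sides of (\ref{N}) with $\ell=\ell_m$. Replace these by $\Pi_S\phi^{(p)}(0)$, $a^S_p$ and $\Pi_SA^q\phi^{(m)}(0)$. By (\ref{jet}), the resulting error obeys the stated bound.

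The first two quantities are entries of the reports of $S$. For $q\le\ell_m+1$, (\ref{closed}) gives
\[
\Pi_SA^q\phi^{(m)}(0)=\Pi_S\phi^{(m+q)}(0)-\sum_{k=0}^{q-1}\Pi_SA^kB^{(S)}(\omega^S_a)^{(m+q-1-k)}(0),
\]
so the third is a linear function of the same reports.
\end{proof}

\subsection{The Plant as a Communication Channel}

Fix $\kappa\in(0,1]$. A \emph{slot at scale $t$} is an interval $[s_0,s_0+\kappa t]\subset[t,2t]$. During a slot the team applies $\omega_a$, where $a$ is determined by time $s_0$, and at most one DM adds a signal. The \emph{energy} of the signal is its squared $L^2$ norm. Define $\zeta$ by $\phi_{\zeta,a}(s_0)=x(s_0)$.

\begin{lemma}[Listening and signaling]\label{chan}
There is $0<\bar t\le\min\{1,T/2\}$ such that the following hold in every slot at a scale $t\le\bar t$. Each DM uses only the path of its own state.
\begin{description}
\item[(1)] If $s_0=t$ and there is no signal, DM $j$ can estimate $\Pi_j\phi^{(p)}_{\zeta,a}(0)$ with root mean square error at most $C_p\eps t^{1/2-p}$.
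\item[(2)] If $k_{ij}=k<\infty$, DM $j$ can choose a real input $y$ at time $s_0$ and deliver $y+\nu$ to DM $i$, with energy at most $C\eps^2t^{-2k}y^2$.
\item[(3)] If $k_{ij}=0$, DM $j$ can choose a real input $y$ and an index $\iota$ in a given countable set. DM $i$ then receives $Y(\iota')=y{\bf 1}_{\{\iota'=\iota\}}+\nu(\iota')$ for every index $\iota'$. The energy is at most $C\eps^2y^2$.
\end{description}
The noises in (2) and (3) are jointly Gaussian and centered, have variances at most one, and are independent of the past at time $s_0$.
\end{lemma}

\begin{proof}
Without a signal, $x=\phi_{\zeta,a}+\eps Z$ on the slot, where $Z(s)=\int_{s_0}^se^{A(s-s')}G\,dW(s')$ and $\E|Z(s)|^2\le Ct$.

(1) The space $\cY$ has a basis $f_k(s)=s^{o_k}(1+O(s))$ with distinct integers $o_k\geq 0$. As $t\to0$, the functions $\sigma\mapsto t^{-o_k}f_k(t\sigma)$ converge uniformly on $[1,1+\kappa]$ to independent monomials. For small $t$, every $f=\sum c_kf_k$ therefore satisfies
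\[
|f^{(p)}(0)|\le C_p\sum_{o_k\le p}|c_k|\le C_pt^{-p}\|f(t\,\cdot)\|_{L^2(1,1+\kappa)} .
\]
So $f^{(p)}(0)=\int_1^{1+\kappa}g(\sigma)f(t\sigma)d\sigma$ on $\cY$ for some $g$ of norm at most $C_pt^{-p}$. Apply this functional to each component of $x^j$.

(2) Choose vectors $\sf b,c$ with ${\sf c}^*\Pi_iA^kB^{(j)}{\sf b}=1$. If DM $j$ adds the signal ${\sf b}\psi(s)$, then
\[
d({\sf c}^*x^i)=(\dot f+\cT\psi)ds+\eps\,{\sf c}^*\Pi_i\,dZ
\]
for a random $f\in\cY$, where
\[
\cT\psi(s)={\sf c}^*\Pi_iB^{(j)}{\sf b}\,\psi(s)+\int_{s_0}^s{\sf c}^*\Pi_iAe^{A(s-s')}B^{(j)}{\sf b}\,\psi(s')ds' .
\]
Let $g$ be a smooth unit vector in $L^2$ of the slot, orthogonal to $\dot\cY=\{\dot f:f\in\cY\}$. DM $i$ can compute
\begin{equation}\label{test}
\int g\,d({\sf c}^*x^i)=\la g,\cT\psi\ra_{L^2}+\eps\int g\,{\sf c}^*\Pi_i\,dZ .
\end{equation}
The last integral is centered Gaussian and independent of the past. Its variance is at most a constant $\sigma_0^2$.

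Rescale the slot to $[0,1]$. As $t\to0$, the operator $(\kappa t)^{-k}\cT$ converges in norm to $k$-fold integration, which is injective. For small $t$ we thus have $\|\cT\psi\|\ge ct^k\|\psi\|$ on the polynomials of degree at most $\dim\cY$. This space has larger dimension than $\dot\cY$. It therefore contains $\psi_0$ such that $g=\cT\psi_0$ is a unit vector orthogonal to $\dot\cY$, and $\|\psi_0\|\le Ct^{-k}$. DM $j$ sends $\psi=\eps\sigma_0y\psi_0$, and DM $i$ divides (\ref{test}) by $\eps\sigma_0$.

(3) For $k=0$ the limit operator is the identity, so $\|\cT^{-1}\|\le2$ for small $t$. Take a countable orthonormal family of polynomials $g_\iota$ orthogonal to $\dot\cY$. DM $j$ sends $\psi=\eps\sigma_0y\,\cT^{-1}g_\iota$, and DM $i$ evaluates (\ref{test}) for every $g_{\iota'}$ and divides by $\eps\sigma_0$.
\end{proof}

Two codes are needed. The second keeps the mean energy per refinement bounded, which is what gives a single logarithm in part (3) of Theorem~\ref{main}. It follows \cite{Sah}, with amplitudes that grow with the symbol so that unbounded increments are allowed.

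\begin{lemma}[Codes]\label{code}
\mbox{}
\begin{description}
\item[(1)] Let $s\ge1$ and let $\mu$ be a positive integer. With $\mu+1$ uses of the channel of Lemma~\ref{chan}(2), a real $y$ can be delivered with mean square error at most $C_\mu s^{-\mu/2}$. The squares of the inputs sum to at most $C_\mu s(1+y^2)$.
\item[(2)] Let $\delta_r=\delta_1\lambda^{1-r}$ with $\delta_1>0$ and $\lambda\ge1$, and let $y_0=0$. Suppose the sender learns a real $y_r$, which may depend on earlier channel noise, before the $r$th use of the channel of Lemma~\ref{chan}(3). There is a code such that, after this use, the receiver knows $\hat y_r$ with $\E|\hat y_r-y_r|^2\le4\delta_r^2$. The square of the $r$th input is at most $C_\lambda(1+|y_r-y_{r-1}|^2/\delta_r^2)$.
\end{description}
\end{lemma}

\begin{proof}
(1) Take $\lfloor y\rfloor$ and the first $\mu$ digits of $y-\lfloor y\rfloor$ in base $\lceil s^{1/4}\rceil+1$. Send each of these integers multiplied by $s^{1/4}$. The receiver divides by $s^{1/4}$ and rounds. Each rounding error has mean square at most $Ce^{-c\sqrt s}$, and the squared truncation error is at most $s^{-\mu/2}$.

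(2) Put $\bar y_0=0$, $\beta_r=\lfloor(y_r-\bar y_{r-1})/\delta_r\rfloor$ and $\bar y_r=\bar y_{r-1}+\delta_r\beta_r$. Then
\[
|y_r-\bar y_r|\le\delta_r,\qquad |\beta_r|\le1+\lambda+|y_r-y_{r-1}|/\delta_r .
\]
Let ${\sf a}(\beta)={\sf a}_0(1+|\beta|)$, with ${\sf a}_0$ so large that
\[
{\sf a}(\beta)^2\ge64(\log\lambda+|\beta|)\quad(\beta\in{\mathbb Z}),\qquad \sum_{\beta\in{\mathbb Z}}e^{-{\sf a}(\beta)^2/32}\le\frac12 .
\]
The $r$th input is ${\sf a}(\beta_r)$, sent on the index $(\beta_1,\ldots,\beta_r)$. After $r$ uses, the receiver gives each word $\beta'\in{\mathbb Z}^r$ the score
\[
\sum_{q\le r}{\sf a}(\beta'_q)\Big(Y_q(\beta'_1,\ldots,\beta'_q)-\tfrac12{\sf a}(\beta'_q)\Big).
\]
It takes the first word of maximal score in a fixed enumeration and outputs $\hat y_r=\sum_q\delta_q\beta'_q$. The estimate below also shows that such a word exists.

Fix $p\le r$ and deterministic integers $\beta'_p,\ldots,\beta'_r$, and set $\beta'_q=\beta_q$ for $q<p$. Define
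\[
V_q={\sf a}(\beta_q)^2+{\sf a}(\beta_q')^2,\qquad
\eta_q={\sf a}(\beta'_q)\nu_q(\beta'_1,\ldots,\beta'_q)-{\sf a}(\beta_q)\nu_q(\beta_1,\ldots,\beta_q).
\]
In the rest of the proof, sums over $q$ run from $p$ to $r$. Let $F$ be the event that $\beta'_p\ne\beta_p$ and that $\beta'$ scores at least as much as $\beta$. On $F$ we have $\sum\eta_q\ge\frac12\sum V_q$.

Given the past at the start of the $q$th use, $\eta_q$ is centered Gaussian with variance at most $2V_q$. Successive conditioning gives $\E\exp\sum(\eta_q/4-V_q/16)\le1$, and hence $\E\{{\bf 1}_F\exp\sum V_q/16\}\le1$. It follows that
\[
\E\Big\{{\bf 1}_F\exp\sum V_q/32\Big\}\le\exp\Big(-\sum{\sf a}(\beta'_q)^2/32\Big).
\]
Summed over $p$ and $\beta'_p,\ldots,\beta'_r$, the right side is at most $\sum_{p\le r}2^{-(r-p+1)}\le1$. So almost surely only finitely many words score as much as $\beta$. If $\beta'$ is selected, then
\[
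|\hat y_r-\bar y_r|^2\le\delta_r^2\exp\sum2\big(\log\lambda+|\beta_q|+|\beta'_q|\big)\le\delta_r^2\exp\sum V_q/32 .
\]
Therefore $\E|\hat y_r-\bar y_r|^2\le\delta_r^2$, which proves the claim.
\end{proof}

\subsection{The Strategies and Their Cost}

Let $\rho$ be $\eps^\gamma$, $\eps^2\log(1/\eps)$ or $\eps^2$, according as $\bar\ell\ge1$, $\bar\ell=0$ or $\bar\ell=-1$. Put
\[
\delta_m(t)=\eps\,t^{-(m+\ell_m+1/2)},\qquad m\le\bar m .
\]
A time $t_*\le\bar t$ will be chosen at the end. Until then, no constant depends on it. Let $t_r=2^{r-\bar r}t_*$ for $0\le r\le\bar r$, where $\bar r$ is the least integer that makes $t_0\le\eps^2$. Then $\bar r\le C\log(1/\eps)$.

\head{Strategies.} The team applies $u=0$ on $[0,t_0)$. During epoch $r<\bar r$, which is the interval $[t_r,t_{r+1})$, it applies $\omega_{a(r)}$ plus signals, starting from $a(0)=0$. On $[t_*,T]$ it applies $\omega_{a(\bar r)}$.

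Define $\zeta_r$ by $\phi_{\zeta_r,a(r)}(t_r)=x(t_r)$, and call level $m$ \emph{active} in epoch $r$ if $\delta_m(t_r)\le1$. Each epoch is divided into equal slots and has three steps.

\begin{enumerate}
\item The first slot carries no signal. For every active $m$, each DM $j$ estimates its report $y^j_m(\zeta_r,a(r))$. It knows $\omega^j_{a(r)}$ exactly, so by Lemma~\ref{chan}(1) the root mean square error is at most $C\delta_m(t_r)$.

\item For every active $m$, every $i$ and every $j\in S_i(\ell_m)\setminus\{i\}$, this estimate is relayed to $i$ along a fixed chain of links of order at most $\ell_m$. Each component and each hop has its own slots. If $\ell_m\ge1$, the hops use Lemma~\ref{code}(1) with $s=t_r/\tau_m$ and $\mu=2(2m+1+2\ell_m)$, so that $s^{-\mu/2}=\delta_m(t_r)^2$. If $\ell_m=0$, they use Lemma~\ref{code}(2) over the successive active epochs, with accuracies $\delta_m(t_r)$. In both cases each hop adds a root mean square error of at most $C\delta_m(t_r)$.

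\item For active $m$, DM $i$ obtains $a^i_m(r+1)$ by applying the matrices of Lemma~\ref{alg} to the reports that it now holds. For inactive $m$ it sets $a^i_m(r+1)=0$.
\end{enumerate}

The number of slots needed is bounded in terms of the data alone, and this fixes $\kappa$ and $\bar t$. In each slot, the decision of DM $i$ is a function of time and of the path of $x^i$ before the slot. Induction over the finitely many slots shows that the strategy is admissible and that all second moments below are finite.

\head{Estimation Errors.} Define
\[
\alpha_m(r)^2=\E|a_m(r)-U_mx_0|^2,\qquad z^2=\max_{r<\bar r}\E|\zeta_r-x_0|^2,\qquad Q_m=\sum_{r\le\bar r}t_r^{2m+1}\alpha_m(r)^2,
\]
and put $Q=\sum_mQ_m$. Lemma~\ref{alg} with $\xi=x_0$ gives
\begin{equation}\label{err}
\alpha_m(0)\le C,\qquad \alpha_m(r+1)\le C\Big(\min\{1,\delta_m(t_r)\}+z+\sum_{p<m}\alpha_p(r)\Big).
\end{equation}
Furthermore,
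\[
\sum_rt_r^{2m+1}\min\{1,\delta_m(t_r)^2\}=\sum_r\min\{t_r^{2m+1},\ \eps^2t_r^{-2\ell_m}\}\le C\rho .
\]
Indeed, the sum is at most $C\tau_m^{2m+1}$ if $\ell_m\ge1$, at most $\eps^2(\bar r+1)$ if $\ell_m=0$, and at most $C\eps^2$ if $\ell_m=-1$. Hence (\ref{err}) implies $Q_m\le C(\rho+z^2+\sum_{p<m}Q_p)$. Induction on $m$, here and in (\ref{err}), gives
\begin{equation}\label{Q}
Q\le C(\rho+z^2),\qquad \max_{m,r}\alpha_m(r)\le C(1+z).
\end{equation}

\head{Signal Energy.} Let $\Sigma$ be the total expected energy of the signals. By (\ref{Q}), every report component that is sent or relayed has mean square at most $C(1+z^2)$.

If $\ell_m\ge1$, the expected energy spent on level $m$ in an active epoch is at most
\[
C\eps^2t_r^{-2\ell_m}\frac{t_r}{\tau_m}(1+z^2)\le C\tau_m^{2m+1}\frac{\tau_m}{t_r}(1+z^2).
\]
Active epochs have $t_r\ge\tau_m$, so these terms sum to at most $C\rho(1+z^2)$.

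If $\ell_m=0$, then $\delta_m(t_0)\ge1$, so $\delta_m(t_r)\ge c$ in the first active epoch. That epoch costs at most $C\eps^2(1+z^2)$. By (\ref{om}) and (\ref{jet}), in every active epoch each copy of the report of DM $j$ lies within root mean square distance
\[
C\Big(\delta_m(t_r)+z+\sum_{p\le m}\alpha_p(r)\Big)
\]
of the vector $y^j_m(x_0,(U_px_0)_{p\le\bar m})$, which does not depend on $r$. This bounds the increments in Lemma~\ref{code}(2). Since $\eps^2/\delta_m(t_r)^2=t_r^{2m+1}$, the later epochs cost at most $C(\eps^2\bar r+z^2+Q)$ in total.

Levels with $\ell_m=-1$ use no signals. Altogether,
\begin{equation}\label{Sig}
\Sigma\le C(\rho+z^2).
\end{equation}

\head{Total Cost.} By (\ref{om}), $\E\int_0^{t_*}|\tilde u|^2dt\le C(\eps^2+Q+\Sigma)$. Variation of constants gives
\[
\zeta_r-x_0=\int_0^{t_r}e^{-As}B\big(\tilde u_s+U(s)x_0-\omega_{a(r)}(s)\big)ds+\eps\int_0^{t_r}e^{-As}G\,dW(s).
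\]
The Cauchy--Schwarz inequality, with (\ref{om}), (\ref{Q}) and (\ref{Sig}), now yields
\[
z^2\le Ct_*(\eps^2+Q+\Sigma)\le C_1t_*(\rho+z^2).
\]
Fix $t_*\le\bar t$ with $C_1t_*\le1/2$. Then $z^2\le\rho$ and $Q+\Sigma\le C\rho$. The interval $[t_*,T]$ contributes at most $C\sum_m\alpha_m(\bar r)^2\le Ct_*^{-(2\bar m+1)}Q$ to $\cE$. Thus $\cE\le C\rho$, and Lemma~\ref{red} completes the proof of Theorem~\ref{main}. \hfill$\square$

\section{The Price of Decentralization for Classes of Games}\label{cls}

\subsection{Time-Invariant Games and Networks}

With constant weights, the first lag usually decides the order.

\begin{corollary}[Constant weights]\label{ti}
Let $H$ and $R$ be constant. For all $T$ outside a discrete set, $\Delta(\eps)=0$ if $\ell_0=-1$, and otherwise
\[
\Delta(\eps)\asymp\begin{cases}\eps^2\log(1/\eps),&\ell_0=0,\\ \eps^{2/(2\ell_0+1)},&1\le\ell_0<\infty,\\ 1,&\ell_0=\infty .\end{cases}
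\]
\end{corollary}

\begin{proof}
The gain $L(t)$ is an analytic function of $T-t\in[0,\infty)$. For each $\ell\in\{-1,\ldots,n-1\}$, the condition
\begin{equation}\label{all}
\cN_i(0,\ell)\subset\ker L^i(t)\qquad\mbox{for all } i
\end{equation}
therefore holds either for all values of $T-t$ or only on a discrete set. Take $T$ outside these discrete sets. We may assume that $\ell=\ell_0$ is finite, and then (\ref{all}) holds for all $t$. If $\ell=-1$, this says that $L$ is block diagonal. Otherwise it suffices, by Theorem~\ref{main}, to show that $\ell_m\le\ell$ for every $m$.

Let $\xi\in\cN_i(m,\ell)$ and $S=S_i(\ell)$. By definition, $X_m\xi\in\cN_i(0,\ell)$. For $p<m$ we have $\Pi_SX_p\xi=0$, and (\ref{rec}), (\ref{closed}) and $U^S_p\xi=0$ give
\[
\Pi_SA^{q+1}X_p\xi=\Pi_SA^qX_{p+1}\xi,\qquad 0\le q\le\ell .
\]
Downward induction shows that $X_p\xi\in\cN_i(0,\ell)$ for all $p\le m$. Leibniz's rule for $U^i=-L^i\Psi$ and (\ref{all}) give $U^i_m\xi=0$.
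\end{proof}

\begin{corollary}[Networks]\label{net}
Under Assumptions~\ref{as} the following hold for every $T$.
\begin{description}
\item[(1)] If the graph of the nonzero blocks $B_{ij}$, $i\ne j$, is strongly connected and $L(0)$ is not block diagonal, then $\Delta(\eps)\asymp\eps^2\log(1/\eps)$.
\item[(2)] Let $B$ be block diagonal and invertible, and let the graph of the nonzero blocks $A_{ij}$, $i\neq j$, be strongly connected. Then $\Delta(\eps)\le C\eps^{2/3}$. This is the exact order if and only if $\ker\Pi_i\cap\ker\Pi_iA\not\subset\ker L^i(0)$ for some $i$. In particular, it is exact if $L_{ij}(0)\ne0$ and $A_{ij}=0$ for some $i\ne j$.
\end{description}
\end{corollary}

\begin{proof}
If $S_i(\ell)$ contains every DM, then $\cN_i(m,\ell)=\{0\}$. In (1) this gives $\bar\ell\le0$, and $\ell_0\ge0$ because $L(0)$ is not block diagonal. In (2) no link has order zero and every edge is a link of order one. Hence $\bar\ell\le1$ and $S_i(0)=\{i\}$. The exponent is $2/3$ exactly when $\ell_0=1$, which is the stated condition.
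\end{proof}

\begin{remark}[Every exponent occurs]
Let $m\ge0$, $k\ge1$, $n=m+k+2$ and $T=1$. DM 1 observes the first coordinate and DM 2 the others. With $\ee_q$ the standard basis and $\ee_0=0$, take
\[
A\ee_q=\ee_{q-1}-\mu\ee_q,\quad B^{(1)}=\ee_1,\quad B^{(2)}=\ee_{k+1},\quad R=I,\quad K(t)=I+\tfrac12t^m(\ee_1\ee_n^*+\ee_n\ee_1^*).
\]
Define $H$ and $M$ by (\ref{ric}). They are positive definite for large $\mu$. Here $L^1=\ee_1^*+\frac12t^m\ee_n^*$, $L^2=\ee_{k+1}^*$ and $k_{12}=k$. So $\ell_p=-1$ for $p<m$, and $\ell_p\le k$ for all $p$. For $p\le m$, the vector $X_p\ee_n$ lies in the span of $\ee_{n-p},\ldots,\ee_n$. Hence $\ee_n\in\cN_1(m,k-1)$, while $U^1_m\ee_n=-m!/2$. Thus $\ell_m=k$ and $\gamma=2(2m+1)/(2m+1+2k)$.
\end{remark}

\subsection{Two Subsystems: The Leading Constant}

We turn to the two-subsystem game of \cite[Section III-C]{CA2}. In the following case, deliberate signaling gains nothing to first order.

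\begin{theorem}[Locally actuated pairs]\label{const}
Let $N=2$, let $B$ and $R(\cdot)$ be block diagonal, and let $A_{12}$ and $A_{21}$ be invertible. Write $j=3-i$ and $\Xi_i=R_{ii}(0)^{1/2}L_{ij}(0)A_{ij}^{-1}G_i$. Then
\[
\lim_{\eps\to0}\frac{\Delta(\eps)}{\eps^2\log(1/\eps)}=\Gamma,\qquad \Gamma={\rm tr}(\Xi_1^*\Xi_1)+{\rm tr}(\Xi_2^*\Xi_2).
\]
The limit is the same when the infimum is restricted to linear strategies.
\end{theorem}

\begin{proof}
Put $\rho=\eps^2\log(1/\eps)$ and $\|f\|_{[a,b]}^2=\E\int_a^b\la f,Rf\ra dt$. Fix a small $t_*$. Constants do not depend on $t_*$, and $o(\rho)$ refers to $\eps\to0$ with $t_*$ fixed. By (\ref{xt}),
\begin{equation}\label{short}
\E|\tilde x(t)|^2\le Ct\big(\|\tilde u\|^2_{[0,t]}+\eps^2\big).
\end{equation}

\emph{Upper bound.} Put $\Theta_j(t)=\int_0^t\Psi_{jj}ds=t(I+O(t))$. DM $i$ can compute
\[
\hat x^j_0(t)=\Theta_j(t)^{-1}\Big\{A_{ij}^{-1}\Big(x^i(t)-x^i_0-\int_0^t(A_{ii}x^i+B_{ii}u^i)ds\Big)-\int_0^t\Psi_{ji}\,ds\ x^i_0\Big\}.
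\]
It uses $u^i=0$ before time $\eps^2$. Afterwards it uses $U^i(t)x_0$ with $x^j_0$ replaced by $\hat x^j_0(\min\{t,t_*\})$. This linear law has bounded kernels, so it is admissible. On $[\eps^2,t_*]$,
\[
\tilde u^i_t=-\frac{L_{ij}(0)+O(t)}{t}\Big(\eps A_{ij}^{-1}G_iW^i(t)+\int_0^t\tilde x^jds\Big).
\]
The two Brownian terms have total squared norm $\eps^2\int_{\eps^2}^{t_*}(\Gamma+O(t))t^{-1}dt\le2\Gamma\rho+C\eps^2$. With (\ref{short}), this gives
\[
\|\tilde u\|_{[0,t_*]}\le\sqrt{2\Gamma\rho}+C\eps+Ct_*\|\tilde u\|_{[0,t_*]} .
\]
Hence $\|\tilde u\|^2_{[0,t_*]}\le(2\Gamma+Ct_*)\rho+o(\rho)$. By (\ref{short}), both $\tilde x(t_*)$ and the errors of the frozen estimates have mean square at most $Ct_*\rho+o(\rho)$. The same bound then holds for $\|\tilde u\|^2_{[t_*,T]}+\|L\tilde x\|^2_{[0,T]}$. Now (\ref{sq}) gives $J(u)-J_c\le(\Gamma+C\sqrt{t_*})\rho+o(\rho)$.

\emph{Lower bound.} We may assume $J(u)-J_c\le(\Gamma+1)\rho$, so that $\cE\le C\rho$. By (\ref{sq}) and (\ref{short}),
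\begin{equation}\label{lb}
J(u)-J_c\ge\frac12\sum_i\E\int_0^{t_*}|R_{ii}(0)^{1/2}\tilde u^i_t|^2dt-Ct_*\rho .
\end{equation}
Take unit singular vectors $f,g$ of $\Xi_i$ with $\Xi_ig=\sigma f$ and $\sigma>0$. Define $\theta,D,w,h$ as in the proof of Lemma~\ref{cut}, for $S=\{i\}$ and for the vector $\xi$ with blocks $\xi^i=0$ and $\xi^j=A_{ij}^{-1}G_ig$. As in (\ref{need}),
\begin{equation}\label{dir}
\E\la f,R_{ii}(0)^{1/2}\tilde u^i_t\ra^2\ge(\sigma^2-Ct)D(t).
\end{equation}
Consequently $t_*{\rm Var}(\theta)e^{-2I(t_*)}\le\int_0^{t_*}D\,dt\le C\rho$, and so $I(t_*)\ge(1-o(1))\log(1/\eps)$.

Since $B_{ij}=0$, we have $|G_i^{-1}\Pi_i\dot w(t)|=1+O(t)$ and $\E\int_0^{t_*}|h|^2dt\le Ct_*^2\rho$. Thus (\ref{I}) gives
\[
\sqrt{2\eps^2I(t_*)}\le(1+Ct_*)\Big(\int_0^{t_*}D\,dt\Big)^{1/2}+Ct_*\sqrt\rho+C\eps .
\]
It follows that $\int_0^{t_*}D\,dt\ge(2-Ct_*)\rho-o(\rho)$. Integrate (\ref{dir}), and sum over orthonormal singular vectors and over $i$. Then (\ref{lb}) gives $J(u)-J_c\ge(\Gamma-Ct_*)\rho-o(\rho)$, uniformly in $u$.

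In both bounds, let $\eps\to0$ and then $t_*\to0$.
\end{proof}

\subsection{Two Subsystems: Affine Versus Nonlinear Strategies}

When information moves only if it is signaled, a nonlinear code can be necessary. Consider two scalar subsystems with $x_0$ standard Gaussian and
\begin{gather}
dx^1=u^1dt+\eps\,dW^1,\qquad dx^2=(u^1+u^2)dt+\eps\,dW^2,\label{ex1}\\
J(u)=\frac12\E\Big\{\int_0^T\big((x^2-x^1)^2+|u|^2\big)dt+\big(x^2(T)-x^1(T)\big)^2\Big\}.\label{ex2}
\end{gather}
The first subsystem is unaffected by the second. Every well-posed affine feedback law of DM 1 therefore has the form
\begin{equation}\label{lin}
u^1_t=\alpha(t)x^1_0+\eta_t,
\end{equation}
with $\alpha\in L^2(0,T)$ deterministic and $\eta$ adapted to $W^1$.

\begin{theorem}[Affine strategies have the wrong exponent]\label{aff}
In the game (\ref{ex1}), (\ref{ex2}), $\Delta(\eps)\asymp\eps^2\log(1/\eps)$. Every admissible $u$ that satisfies (\ref{lin}) has $J(u)-J_c\ge c\eps$. Every admissible $u$ with $u^1=0$ has $J(u)-J_c\ge c$.
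\end{theorem}

\begin{proof}
With $d=(-1,1)^*$, the solution of (\ref{ric}) is $K=dd^*$. Hence $U^1=0$ and $U^2(t)x_0=e^{-t}(x^1_0-x^2_0)$. Since $k_{21}=0$, we have $\bar\ell=\ell_0=0$, and the first claim follows from Theorem~\ref{main}.

Assume (\ref{lin}). Apply Lemma~\ref{ent} with $\theta=x^1_0$, $V=(x_0^2,W^1)$ and $Y=(x^2-x^2_0)/\eps$, revealing the whole path of $W^1$ at time zero. Let $D(t)$ be the least mean square error for $\theta$ given $(V,Y_{[0,t]})$. The process $\theta\int_0^t\alpha\,ds+\eps W^2(t)$ can be computed from $(V,Y)$, so linear estimation gives $D(t)\le(1+\eps^{-2}\int_0^t\alpha^2ds)^{-1}$. By Lemma~\ref{ent}(2),
\[
2I(T)\le\eps^{-2}\int_0^T\alpha^2D\,dt\le\log\big(1+\|\alpha\|^2/\eps^2\big).
\]
Lemma~\ref{ent}(3) now gives
\[
\cE\ge\|\alpha\|^2+\int_0^Te^{-2t}D(t)dt\ge\|\alpha\|^2+\frac{c}{1+\|\alpha\|^2/\eps^2}.
\]
The right side is at least $c\eps$ for all $\alpha$, and at least $c$ for $\alpha=0$. Lemma~\ref{red} finishes the proof.
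\end{proof}

\begin{remark}\label{conj}
In this game the adjoint process of \cite{CA2} is a multiple of $d$, and so are the vector $r^1$ and the columns of the matrix $K^1$ in \cite[Theorem 3]{CA2}. Since $B^{(1),*}d=0$ and $R=I$, both the conditional Hamiltonian equation for DM 1 and the feedback laws suggested in \cite[Remark 4]{CA2} prescribe $u^1=0$. By Theorem~\ref{aff}, their loss stays bounded away from zero while the optimal loss vanishes. These conditions hold the filtrations fixed under variations of the strategies, so they do not account for the value of signaling.
\end{remark}

\section{Conclusions and Future Work}

For linear-quadratic teams in which each DM observes its own state, the information lags determine the order of the price of decentralization at small noise. The lower bounds hold for all admissible strategies. They are attained by strategies that measure derivatives of the local states and relay them through the plant at successively longer time scales.

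Three questions remain open. The leading constant is found here only under the hypotheses of Theorem~\ref{const}. Theorem~\ref{aff} shows that affine strategies need a classification of their own. Finally, the dependence of the constants on the number of subsystems is not addressed.

\begin{thebibliography}{99}
\bibitem{CA1} C.~D. Charalambous and N.~U. Ahmed, ``Centralized versus decentralized team games of distributed stochastic differential decision systems with noiseless information structures---Part I: General theory,'' arXiv:1302.3452, 2013.
\bibitem{CA2} C.~D. Charalambous and N.~U. Ahmed, ``Centralized versus decentralized team games of distributed stochastic differential decision systems with noiseless information structures---Part II: Applications,'' arXiv preprint, February 2013.
\bibitem{KHY} H.~Kobayashi, H.~Hanafusa, and T.~Yoshikawa, ``Controllability under decentralized information structure,'' \emph{IEEE Trans. Automat. Control}, vol.~23, 1978.
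\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Automat. Control}, vol.~26, 1981.
\bibitem{MD} D.~E. Miller and E.~J. Davison, ``Near optimal LQR performance in the decentralized setting,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.
\bibitem{MCJ} A.~McCurdy, I.~Collins, and E.~Jensen, ``Conditions for complete decentralization of the linear quadratic regulator,'' arXiv:2604.03490, 2026.
\bibitem{Wit} H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, 1968.
\bibitem{MS} S.~K. Mitter and A.~Sahai, ``Information and control: Witsenhausen revisited,'' in \emph{Learning, Control and Hybrid Systems}. Springer, 1999.
\bibitem{GPS} P.~Grover, S.~Y. Park, and A.~Sahai, ``Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample,'' \emph{IEEE Trans. Automat. Control}, vol.~58, 2013.
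\bibitem{PS} S.~Y. Park and A.~Sahai, ``An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem,'' Parts I and II, arXiv:1308.5044 and arXiv:1308.5042, 2013.
\bibitem{CG} G.~Chen and D.~G\"und\"uz, ``The control plant as a communication channel: Implicit communication for decentralized LQG control,'' arXiv:2605.01903, 2026.
\bibitem{Sah} A.~Sahai, ``Anytime coding on the infinite bandwidth AWGN channel: A sequential semi-orthogonal optimal code,'' in \emph{Proc. Conf. Information Sciences and Systems}, 2005.
\bibitem{SS} A.~Saberi and P.~Sannuti, ``Cheap and singular controls for linear quadratic regulators,'' \emph{IEEE Trans. Automat. Control}, vol.~32, 1987.
\bibitem{LS} R.~S. Liptser and A.~N. Shiryayev, \emph{Statistics of Random Processes I: General Theory}. Springer, 1977.
\bibitem{KZZ} T.~T. Kadota, M.~Zakai, and J.~Ziv, ``Mutual information of the white Gaussian channel with and without feedback,'' \emph{IEEE Trans. Inform. Theory}, vol.~17, 1971.
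\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\end{thebibliography}

\end{document}
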